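# A sharp smoothness threshold for uncertainty quantification with empirical Bayesian neural networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the credible sets obtained by training a dense ReLU network on one part of the data and placing a standard normal prior on its last layer. We show that their frequentist coverage in nonparametric regression has a phase transition at Sobolev smoothness $3/2$, in every dimension and at every fixed depth. The training algorithm is arbitrary, provided that the weight matrices have bounded spectral norms. Below the threshold the coverage tends to zero, even after inflation by a small power of the sample size. Above it, for weights with an arbitrarily small fixed Gaussian component, uninflated credible balls have coverage tending to one and pointwise intervals attain at least their nominal level on average. No sparsity, orthogonality or global optimization is needed. We also find the exact power of the sample size by which the prior must be rescaled to restore coverage below the threshold.

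## 1 Introduction

A popular way to equip a neural network with error bars is to freeze its hidden layers after training and to treat the last layer as a Bayesian linear model [1, 2]. The network is fitted once and the posterior is explicit. Whether this captures enough of the uncertainty is still debated. Wilson et al. [3] find that it performs about as well as linearizing the whole network, while Calvo-Ordoñez et al. [4] argue that it misses uncertainty from the earlier layers.

Franssen and Szabó [5] gave frequentist guarantees for a version with sample splitting, which they call the empirical Bayes deep neural network (EBDNN). They proved that its credible balls are confidence sets after inflation by a multiple of $\log^3n$. Their theorem concerns sparse networks that nearly minimize the empirical risk and whose last hidden layer is nearly orthonormal. Their simulations drop all three requirements, and use dense networks, gradient descent and a standard normal prior. The results suggest that inflation by $\log n$ is then enough, for functions of smoothness one. The behaviour of this practical procedure was left open.

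For a fixed Gaussian prior the picture is classical: credible balls cover if the truth is smoother than the prior, and can fail completely if it is rougher [6]. The kernels of untrained, infinitely wide ReLU networks have known Sobolev regularity [7, 8], and inference with finitely many random features is studied in [9]. These results do not cover trained features. For fully Bayesian networks, Ohn [10] recently constructed honest adaptive balls under an excessive bias type condition. He uses a fixed inflation, and either corrects the radius or adds a Gaussian function to the prior, since no lower bound on the spread of that posterior is known.

In this work we determine when the practical EBDNN procedure is reliable. The prior behaves like a Gaussian prior of regularity $3/2$, however the network was trained. With bounded spectral norms, the credible radius is at most $n^{-3/(2d+6)+o(1)}$. Hence no logarithmic inflation gives coverage at smoothness $\beta<3/2$, which includes the smoothness simulated in [5]. Our main result is the converse: for $\beta>3/2$ and generic weights, no inflation is needed at all, at essentially the smallest possible width.

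The main step is an approximation theorem for the last hidden layer of an arbitrarily trained network. Gaussian integration by parts shows that each layer reproduces the functions of the previous one, up to multiplication by the probability that its units are active. This multiplier can be as rough as the network itself, and then causes a bias of the order of the credible radius. We remove it by a localized change of measure on the biases.

Section 2 describes the procedure and the assumptions and states the results. Section 3 compares them with the simulations in [5], and Section 4 discusses their scope. The theorems are proved in Appendix A, from the approximation theorem in Appendix B, the regularity bounds in Appendix C and the posterior calculations in Appendix D.

## 2 Main results

Let $\Omega=[0,1]^d$. We observe two independent samples $\mathbb D_{n,1}$ and $\mathbb D_{n,2}$, each of size $n$, from the model
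$$Y_i=f_0(X_i)+Z_i,\qquad X_i\stackrel{iid}{\sim}U(\Omega),\quad Z_i\stackrel{iid}{\sim}N(0,1),$$
with noise independent of the design.

We view $\Omega$ as a subset of the torus $\mathbb T=[-\pi,\pi)^d$. We write $\|\cdot\|_2$ for the norm of $L^2(\Omega)$, and $\|\cdot\|$ for the norm of $L^2(\mathbb T)$ and for the spectral norm of a matrix. On $\mathbb T$ we put $\|u\|_{H^s}^2=\sum_\xi(1+|\xi|^2)^s|\hat u(\xi)|^2$. The class $S^\beta(M)$ consists of the restrictions to $\Omega$ of functions with $\|f\|_{H^\beta}+\|f\|_\infty\le M$. Up to the value of $M$, this is the class used in [5].

### 2.1 The empirical Bayes procedure

Write $\bar y=(y,1)$ and $\sigma(z)=\max(z,0)$. A network with $L$ hidden layers is given by
$$H^0(x)=x,\qquad H^l(x)=\sigma\big(V^l\bar H^{l-1}(x)\big),\qquad V^l\in\mathbb R^{p_l\times(p_{l-1}+1)},$$
so the last column of $V^l$ holds the biases. The matrices are obtained from $\mathbb D_{n,1}$ by any, possibly randomized, algorithm. Pre-trained networks are included. The DNN basis is $\Phi=(\phi_1,\dots,\phi_k)=H^L$, and the prior is
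$$f_w=w^\top\Phi,\qquad w\sim N(0,\tau^2I_k).$$
The scale $\tau$ is deterministic, and $\tau=1$ is the standard choice. Throughout,
$$\lambda=\frac1{n\tau^2},\qquad h=\lambda^{1/(d+3)},\qquad \ell=\log n.$$

The posterior is computed from $\mathbb D_{n,2}$. Let $\hat f$ be its mean and $\mathrm{sd}(x)$ the posterior standard deviation of $f_w(x)$. Fix $\alpha\in(0,1)$, let $r_\alpha$ be the posterior $(1-\alpha)$-quantile of $\|f_w-\hat f\|_2$, and let $z_\alpha$ be the standard normal $(1-\alpha/2)$-quantile. The credible ball and the pointwise intervals with inflation factor $D$ are
$$C_\alpha(D)=\{f:\|f-\hat f\|_2\le Dr_\alpha\},\qquad I_\alpha(x,D)=\big[\hat f(x)\pm Dz_\alpha\,\mathrm{sd}(x)\big].$$
Following [11], we assess the intervals by their average coverage
$$\mathrm{AC}(f_0,D)=\int_\Omega\mathbb P_{f_0}\big(f_0(x)\in I_\alpha(x,D)\big)\,dx.$$

### 2.2 Assumptions on the network

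The negative result needs only a bound on $\kappa=\prod_{l=1}^L(1+\|V^l\|)$. The widths are unrestricted.

**Assumption 2.1.** The depth satisfies $L=o(\log n)$. For some $t\in[0,1/d)$, we have $\tau\kappa\le n^{t+o(1)}$ with probability tending to one, uniformly in $f_0$.

For $\tau=1$ and bounded spectral norms this holds with $t=0$.

A positive result must exclude degenerate networks, such as the example in [5] whose last hidden layer has a single unit. We do this in the manner of smoothed analysis [12], by allowing arbitrary weights plus a small random term.

**Assumption 2.2.** The numbers $L\ge1$, $B\ge1$ and $\eta>0$ are fixed. The widths satisfy $p\le p_l\le Bp$ for an integer $p\ge h^{-d}\ell^{2L+3}$, and
$$V^l=A^l+\eta p^{-1/2}G^l+E^l,\qquad l=1,\dots,L,$$
where:

- the matrices $A^l$, with $\|A^l\|\le B$, and sets $J_l$ of $p$ row indices are chosen from $\mathbb D_{n,1}$ in any way;
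- given these choices and $\mathbb D_{n,1}$, the entries of $G^1,\dots,G^L$ in the rows $J_l$ are independent $N(0,1)$ variables, and the other rows vanish;
- the matrices $E^l$ satisfy $\|E^l\|\le B\sqrt\lambda$ and may depend on everything except $\mathbb D_{n,2}$.

**Remark 2.3.** The assumption covers three situations.

1. Any trained network with bounded spectral norms, after a fixed fraction of its units is perturbed by $\eta$ times a Gaussian initialization. The constant $\eta$ can be arbitrarily small, and training may have moved the weights far from their starting point.
2. Any such network with random spare units appended to each layer. This leaves the fitted function unchanged.
3. Unmodified gradient flow from a Gaussian initialization, for large widths. Here $A^l=0$. If the flow runs for time $T$ in the parameters $\sqrt p\,V^l$, on a nonnegative loss with initial value $\mathcal L_0$, the energy inequality gives $\|E^l\|^2\le T\mathcal L_0/p$. So $p\ge T\mathcal L_0/\lambda$ gives the required bound on $E^l$.

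### 2.3 Uncertainty quantification

We call the credible sets *reliable over* a class $\mathcal F$ if, without inflation,
$$\inf_{f_0\in\mathcal F}\mathbb P_{f_0}\big(f_0\in C_\alpha(1)\big)\to1\qquad\text{and}\qquad\liminf_{n}\inf_{f_0\in\mathcal F}\mathrm{AC}(f_0,1)\ge1-\alpha.$$

**Theorem 2.4.** *Let $\tau=1$ and let Assumption 2.2 hold. For every $\beta>3/2$ and $M>0$, the credible sets are reliable over $S^\beta(M)$. With probability tending to one, uniformly in $f_0$,*
$$c\,n^{-3/(2d+6)}\le r_\alpha\le C\,n^{-3/(2d+6)}\log^Ln$$
*for constants $c,C>0$. Over $S^{3/2}(M)$, the balls $C_\alpha(\log^{L+1}n)$ have coverage tending to one uniformly.*

Below $3/2$ the procedure fails. It does so at typical draws from one distribution, which depends neither on $n$ nor on the training algorithm.

**Theorem 2.5.** *For all $\beta,M>0$ there is a probability measure $\pi$ on $S^\beta(M)$ with the following property. If Assumption 2.1 holds and*
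$$0\le\gamma<\frac{3-2td}{2d+6}-\frac{\beta}{2\beta+d},\tag{1}$$
*then*
$$\int\mathbb P_{f_0}\big(f_0\in C_\alpha(n^\gamma)\big)\,d\pi(f_0)\to0,\qquad\int\mathrm{AC}(f_0,n^\gamma)\,d\pi(f_0)\to0.$$
*The same holds if the sets are translated to any other data-dependent centre.*

For $t=0$, the right side of (1) is positive exactly when $\beta<3/2$. Assumption 2.2 with $\tau=1$ implies Assumption 2.1 with $t=0$. The two theorems therefore give a zero–one law for the uniform coverage of the credible ball.

Below the threshold, coverage can be restored by widening the prior.

**Theorem 2.6.** *Let $\beta\in[1/2,3/2]$ and choose $\tau$ so that $h=(n\ell^{8L+1})^{-1/(2\beta+d)}$. Under Assumption 2.2, the credible sets are reliable over $S^\beta(M)$ for every $M$, and*
$$r_\alpha\le Cn^{-\beta/(2\beta+d)}\log^{5L+1}n$$
*with probability tending to one, uniformly in $f_0$. If the rows $J_l$ of $A^l$ vanish, as in cases 2 and 3 of Remark 2.3, this holds for all $\beta\in[1/2,(d+3)/2]$.*

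The radius is minimax up to logarithms. The scale is $\tau=n^{t_*+o(1)}$ with $t_*=(3-2\beta)/(4\beta+2d)$. For $\beta<3/2$ this exponent cannot be lowered, because (1) holds with $\gamma=0$ whenever $0\le t<t_*$.

**Remark 2.7.** The width exponent in Theorem 2.4 cannot be lowered either. Lemma D.2 gives $r_\alpha^2\le2k/(\alpha n)$. By the proof of Theorem 2.5, coverage over $S^\beta(M)$ then fails if $k\le n^a$ with $a<d/(2\beta+d)$. As $\beta\downarrow3/2$, this bound tends to the exponent $d/(d+3)$ of Assumption 2.2.

## 3 Numerical evidence

We ran no new simulations, but the tables in [5] can be compared with the theory. They concern $d=1$ and two functions $f_1,f_2$ of nominal smoothness one. The exponents $a$ below are obtained by fitting $n^{-a}$ to the reported values at $n=1000$ and $n=50000$.

| | size of the credible ball | error of the posterior mean |
|---|---|---|
| $f_1$ | 0.42 | 0.38 |
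| $f_2$ | 0.39 | 0.27 |

For both functions, the exponent of the size is closer to $3/8$ than to the minimax exponent $1/3$. For $f_2$ the error decreases more slowly than the size, and the reported coverage with inflation $\sqrt{\log n}$ falls to $0.003$ at $n=50000$.

For $d=\beta=1$, Theorem 2.5 rules out inflation by $n^\gamma$ for all $\gamma<1/24$. Since $50000^{1/24}<1.6$, this is compatible with the observed success of $\log n$. The weight norms are not reported in [5], so the comparison is only an illustration.

## 4 Discussion

Under our assumptions, the reliability of last-layer credible sets is decided by the ReLU activation and the scale of the prior, and not by the training algorithm. This also has a cost. By the lower bound in Theorem 2.4, the radius of a wide generic network does not adapt to additional smoothness or compositional structure, however well the features have been learned.

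There is no conflict with the theorem of [5], whose networks have depth of order $\log n$ and a nearly orthonormal basis. By (14) below, at depth $o(\log n)$ a nearly orthonormal basis of polynomial size forces $\kappa$ to grow polynomially. Near orthogonality is thus a substantial restriction, which networks of this depth with bounded spectral norms cannot meet.

Our positive results require the Gaussian term in Assumption 2.2. We do not know whether the initialization can play its role for unperturbed gradient descent outside the regime of Remark 2.3. Data-driven choices of $\tau$ and simultaneous bands also remain open.

## A Proof of the main results

We extend the network to $\mathbb T$ by replacing $H^0$ with a fixed smooth periodic map that equals $x$ on $\Omega$. For a positive semidefinite operator $K=FF^*$ on $L^2(\Omega)$, put
$$Q_K(u)=\lambda\langle u,(K+\lambda)^{-1}u\rangle=\min_w\big\{\|u-Fw\|_2^2+\lambda\|w\|^2\big\}.\tag{2}$$
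Then $Q_K^{1/2}$ is a norm, and $K+\lambda\succeq c(K'+\lambda)$ implies $Q_K\le Q_{K'}/c$. Functions on $\mathbb T$ enter (2) through their restrictions.

Let $K_l=\sum_jH^l_j\otimes H^l_j$, $Q_l=Q_{K_l}$ and $Q=Q_L$. Let $\mu_1\ge\mu_2\ge\dots$ be the eigenvalues of $K_L$, and define
$$\nu_i=\frac{\mu_i}{\mu_i+\lambda},\qquad N_1=\sum_i\nu_i,\qquad N_2=\sum_i\nu_i^2.$$

Constants in $\lesssim$ do not depend on $n$, the widths, $f_0$ or the training algorithm. All probability statements are uniform in the same sense. Under Assumption 2.2 we have $\|G^l\|\lesssim\sqrt p$ with probability tending to one, by the standard bound for Gaussian matrices. Hence $\kappa\lesssim1$ when $\lambda\le1$.

### A.1 Proof of Theorem 2.4

Here $h=n^{-1/(d+3)}$, so $nh^3=h^{-d}$. We may assume $\beta\le2$. By (5) in Proposition B.1, $nQ(f_0)\lesssim h^{-d+\varepsilon}$ on $S^\beta(M)$. Lemma D.3 now gives reliability and the bounds on $r_\alpha$.

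For $\beta=3/2$, (4) gives $nQ(f_0)\lesssim h^{-d}\ell^{2L}$. Lemmas D.2 and D.3 then yield $\|\hat f-f_0\|_2=O_P(\ell^L)\,r_\alpha$, which proves the last claim. ∎

### A.2 Proof of Theorem 2.5

Fix $s\in[1,3/2)$. Since $L=o(\log n)$, (13) gives $\|\Phi\|_{H^s}\le\kappa n^{o(1)}$. Optimizing over $m$ in (14) gives $N_1\le n^{(1+2t)d/(2s+d)+o(1)}$. Take $s$ close to $3/2$. By Lemma D.2 and (1), there is $\varepsilon>0$ such that, with probability tending to one,
$$n^{2\gamma}\Big(r_\alpha^2+\int_\Omega\mathrm{sd}^2\Big)\le n^{-2\beta/(2\beta+d)-\varepsilon}.\tag{$*$}$$

Let $\psi$ be smooth, positive on $(0,1)^d$ and zero elsewhere. Put $\psi_{j,c}(x)=\psi(2^jx-c)$ for $c\in\{0,\dots,2^j-1\}^d$. Let $\pi$ be the law of
$$f_0=c_0\sum_{j\ge1}j^{-2}2^{-j\beta}\sum_c\vartheta_{j,c}\psi_{j,c},\qquad\vartheta_{j,c}\stackrel{iid}\sim U[-1,1].$$
The inner sum is bounded and has $H^\beta$-norm $O(2^{j\beta})$, by interpolation between integer orders. So $f_0\in S^\beta(M)$ for small $c_0$.

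Choose $j$ with $2^j\asymp n^{1/(2\beta+d)}$, and put $a_n=c_0j^{-2}2^{-j\beta}$ and $t_n=a_n/\ell$. Let $\tilde f$ be any estimator, and let $\mathbb P$ be the joint law of $f_0$, both samples and any randomization.

Fix $x$ with $\psi_{j,c}(x)>0$. Generate the data instead from $f_0$ with the term $(j,c)$ deleted. The Kullback–Leibler divergence between the two joint laws is $O(na_n^22^{-jd})=O(j^{-4})$. Under the new law, $\vartheta_{j,c}$ is independent of $\tilde f$ and of the other coefficients. By Pinsker's inequality,
$$\mathbb P\big(|\tilde f(x)-f_0(x)|\le2t_n\big)\le\min\Big\{1,\frac{2}{\ell\,\psi_{j,c}(x)}\Big\}+O(j^{-2}).$$
Rescaling each cell and using dominated convergence, we find that the set
$$\mathcal X=\{x\in\Omega:|\tilde f(x)-f_0(x)|\le2t_n\}$$
has expected measure $o(1)$.

If $\|\tilde f-f_0\|_2\le t_n$, then $\mathcal X$ has measure at least $3/4$. This event therefore has probability $o(1)$. Since $(*)$ implies $n^\gamma r_\alpha\le t_n$ for large $n$, the claim on balls follows. By $(*)$ and Markov's inequality, $n^\gamma z_\alpha\mathrm{sd}(x)\le t_n$ outside a set of measure $o(1)$. This gives the claim on intervals. ∎

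### A.3 Proof of Theorem 2.6

Since $\beta\ge1/2$, we have $t_*\le1/(d+1)<1/d$, so Lemma D.3 applies. By (4), or by the last statement of Proposition B.1 in the case of vanishing rows,
$$nQ(f_0)\lesssim nh^{2\beta}\ell^{2L}=h^{-d}\ell^{-6L-1}.$$
Lemma D.3 gives reliability and $r_\alpha^2\lesssim h^{-d}\ell^{2L}/n$, which implies the stated bound. ∎

## B Approximation by the DNN basis

**Proposition B.1.** *Let Assumption 2.2 hold, with $n^{-1/d}\le h\le n^{-c}$ for some $c>0$. Fix $\beta\in(3/2,2]$. There is $\varepsilon>0$ such that, with probability tending to one, all functions $u$ on $\mathbb T$ satisfy*
$$Q(u)\lesssim h^2\|u\|_{H^1}^2,\tag{3}$$
$$Q(u)\lesssim h^{2s}\|u\|_{H^s}^2+h^3\ell^{2L}\|u\|_\infty^2,\qquad0\le s\le2,\tag{4}$$
$$Q(u)\lesssim h^{3+\varepsilon}\big(\|u\|_{H^\beta}+\|u\|_\infty\big)^2.\tag{5}$$
*If the rows $J_l$ of $A^l$ vanish, then also $Q(u)\lesssim h^{2s}\|u\|_{H^s}^2$ for $0\le s\le(d+3)/2$.*

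For scalar or vector valued $u$, define
$$\Delta^1_yu(x)=u(x+y)-u(x),\qquad\Delta_y^2=\Delta^1_y+\Delta^1_{-y}.$$
Let $D_iu(x)$ be the root mean square of $|\Delta^i_yu(x)|$ over $|y|\le h$. By Plancherel's identity, $\|D_iu\|^2\asymp\sum_\xi\min(1,h|\xi|)^{2i}|\hat u(\xi)|^2$. Hence
$$\|D_2u\|+h\|D_1u\|\lesssim h^s\|u\|_{H^s},\qquad\text{uniformly in }s\in[0,2].\tag{6}$$
We also have the identity
$$\Delta_y^2(gu)=g\Delta_y^2u+u\Delta_y^2g+\Delta^1_yg\,\Delta^1_yu+\Delta^1_{-y}g\,\Delta^1_{-y}u.$$
So if $|g|\lesssim1$ and $g$ is $\Lambda$-Lipschitz, then pointwise
$$D_2(gu)\lesssim D_2u+|u|D_2g+\Lambda hD_1u,\qquad D_1(gu)\lesssim D_1u+\Lambda h|u|.\tag{7}$$

### B.1 The first layer

The next lemma is a form of the known ridge representation of Sobolev functions, see [7].

**Lemma B.2.** *There is a ball $U\subset\mathbb R^{d+1}$ such that the operator $T$ with kernel $\int_U\sigma(v^\top\bar x)\sigma(v^\top\bar x')\,dv$ satisfies, for $h\le1$ and $0\le s\le(d+3)/2$,*
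$$Q_T(u)\lesssim\|D_2u\|^2+h^4\|u\|^2,\qquad Q_T(u)\lesssim h^{2s}\|u\|^2_{H^s}.$$

*Proof.* Put $r=(d+3)/2$. For a real Schwartz function $g$ on $\mathbb R^d$, Fourier inversion in polar coordinates gives
$$g(x)=\int_{\mathbb S^{d-1}}g_e(e^\top x)\,de,\qquad g_e(b)=c_d\int_{\mathbb R}\hat g(\rho e)|\rho|^{d-1}\exp(i\rho b)\,d\rho.$$
By Plancherel's identity,
$$\int\|g_e\|_{H^2(\mathbb R)}^2\,de\lesssim\int|\hat g(\xi)|^2(1+|\xi|^2)^2|\xi|^{d-1}d\xi\le\|g\|_{H^r(\mathbb R^d)}^2.$$

Multiply $g_e$ by a fixed smooth compactly supported cutoff equal to one on $[-\sqrt d,\sqrt d]$, and call the result $\tilde g_e$. For $x\in\Omega$,
$$g(x)=\iint\tilde g_e''(b)\,\sigma(e^\top x-b)\,db\,de.$$
Write $\sigma(z)=\int_1^2\rho^{-1}\sigma(\rho z)\,d\rho$ and substitute $v=\rho(e,-b)$, which has Jacobian $\rho^d$. This gives $g(x)=\int_Uc(v)\sigma(v^\top\bar x)\,dv$ for a fixed ball $U$, with $\int c^2\lesssim\|g\|_{H^r}^2$.

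Apply this to a smooth cutoff of $u_*$, the part of $u$ with frequencies $|\xi|\le1/h$. Since $\lambda=h^{2r}$, (2) gives
$$Q_T(u)\lesssim\|u-u_*\|^2+h^{2r}\|u_*\|_{H^r}^2\lesssim\sum_\xi\min\{1,h^2(1+|\xi|^2)\}^r|\hat u(\xi)|^2.$$
Both claims follow, since $r\ge2$ and $r\ge s$. ∎

### B.2 Passing through a layer

Suppose that all $E^l$ vanish. Fix $l$, and condition on all $A^i,J_i$ and on $G^1,\dots,G^{l-1}$, on the event that $\|G^i\|\lesssim\sqrt p$ for $i<l$. Then $H=H^{l-1}$ is bounded and Lipschitz in the Euclidean norm, with constants $O(1)$. For $j\in J_l$,
$$H^l_j=p^{-1/2}\sigma\big((a_j+\eta g_j)^\top\bar H\big).$$
Here the $g_j$ are independent standard Gaussian vectors, and $a_j$ is $\sqrt p$ times row $j$ of $A^l$. In particular,
$$\frac1p\sum_{j\in J_l}(a_j^\top y)^2\le B^2|y|^2\qquad\text{for all }y.\tag{8}$$

For $S\subset J_l$ put $\bar K=\sum_{j\in S}\mathbb E[H_j^l\otimes H_j^l]$ and $\bar Q=Q_{\bar K}$. Let $\mathsf F$ be the standard normal distribution function.

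**Lemma B.3.** *Let $l\ge2$, $q\ge0$ and $S'\subset S$ with $|S'|\ge p/4$. Define the functions*
$$\theta_j=\frac{a_j^\top\bar H+\eta q}{\eta|\bar H|},\qquad m=\frac1{|S'|}\sum_{j\in S'}\mathsf F(\theta_j),\qquad\omega^2=\frac1{|S'|}\sum_{j\in S'}\mathsf F'(\theta_j)^2.$$
*Then $m$ is $O(1+q)$-Lipschitz, and*
$$\bar Q(mu)\lesssim e^{q^2}Q_{l-1}(u)\quad\text{for all }u,\tag{9}$$
$$D_2m\lesssim(1+q)\,\omega\,D_2H+(1+q)^2h^2.\tag{10}$$

*Proof.* Write $g_j=(g_j',\zeta_j)$, where $\zeta_j$ is the bias coordinate. For $w\in\mathbb R^{p_{l-1}}$ put
$$c_j=\frac{\sqrt p}{\eta|S'|}\,(w^\top g_j')\,e^{q\zeta_j-q^2/2},\qquad j\in S'.$$
The exponential factor shifts the mean of $\zeta_j$ to $q$. Gaussian integration by parts in $g_j'$ then gives $\mathbb E[c_jH_j^l]=|S'|^{-1}\mathsf F(\theta_j)\,w^\top H$. Thus
$$\sum_{j\in S'}\mathbb E[c_jH_j^l]=m\,w^\top H,\qquad\sum_{j\in S'}\mathbb Ec_j^2\le4\eta^{-2}e^{q^2}|w|^2.$$
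We have $\bar K=FF^*$ for the map $F(c)=\sum_{j\in S}\mathbb E[c_jH^l_j]$. Since $0\le m\le1$, (2) yields
$$\bar Q(mu)\le\|u-w^\top H\|_2^2+4\eta^{-2}e^{q^2}\lambda|w|^2.$$
Minimizing over $w$ proves (9).

Now regard $(\theta_j)_{j\in S'}$ and $m$ as functions of the vector $y=H$. The maps $y\mapsto\bar y/|\bar y|$ and $y\mapsto1/|\bar y|$ have first and second derivatives bounded by absolute constants. By (8), the first and second derivatives of $\theta_j$ in any unit direction have root mean square $O(1+q)$ over $j\in S'$.

By the Cauchy–Schwarz inequality, the gradient of $m$ has norm $O((1+q)\omega)$ and its Hessian has norm $O((1+q)^2)$. As $H$ is Lipschitz and $\omega\le1$, the Lipschitz bound follows. A second order Taylor expansion around $H(x)$ gives (10). ∎

### B.3 Proof of Proposition B.1

Deleting the matrices $E^l$ changes $\Phi(x)$ by $O(\sqrt\lambda)$ in the Euclidean norm, uniformly in $x$. By (2), this changes $Q$ by at most a constant factor. So we assume $E^l=0$.

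Define
$$\Gamma_l=h^2+\sum_{1\le i<l}D_2H^i,\qquad[u]_l^2=\|D_2u\|^2+h^2\|D_1u\|^2+\|\Gamma_lu\|^2,$$
and $\|u\|_*=\|u\|_{H^\beta}+\|u\|_\infty$. Put $s_n=3/2-1/\ell$, so that $h^{s_n}\lesssim h^{3/2}$. The Lipschitz property of the layers, (6) and (13) give
$$\|\Gamma_l\|_\infty\lesssim h,\qquad\|\Gamma_l\|\lesssim h^{3/2}\ell^{L}.\tag{11}$$

We prove by induction on $l$ that, for some $\varepsilon_l>0$ and with probability tending to one,
$$Q_l(u)\lesssim[u]_l^2\quad\text{and}\quad Q_l(u)\lesssim h^{3+\varepsilon_l}\|u\|_*^2\qquad\text{for all }u.\tag{12}$$
For $l=L$ this implies (3)–(5), by (6) and (11). We condition as in Section B.2, and assume (12) at level $l-1$ if $l\ge2$.

**Step 1: selection of units.** Consider the Hilbert norm
$$\|z\|_\circ^2=h^3\ell^2\|z\|_{H^{s_n}}^2+\|\Gamma_lz\|^2.$$
By (6), Lemma C.1 and $|\sigma(z)|\le|z|$, we have $[\sigma(z)]_l\lesssim\|z\|_\circ$. By (11) and (13),
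$$\Theta:=\sum_i\|\bar H_i\|_\circ^2\lesssim h^3\ell^{2L}.$$
Diagonalizing the Gram matrix of the $\bar H_i$ and using (8) gives $p^{-1}\sum_{j\in J_l}\|a_j^\top\bar H\|_\circ^2\le B^2\Theta$. Hence
$$S=\{j\in J_l:\|a_j^\top\bar H\|_\circ^2\le2B^2\Theta\}$$
has at least $p/2$ elements. This set does not depend on $G^l$. In Steps 2 and 3 we prove (12) with $\bar Q$ in place of $Q_l$.

**Step 2: the first bound.** Let $l=1$. By (8), at least $p/4$ indices $j\in S$ satisfy $|a_j|^2\le4(d+1)B^2$. For these, the density of $a_j+\eta g_j$ is bounded below on $U$. So $\bar K\succeq cT$. Lemma B.2 gives both bounds in (12) for $\bar Q$, with $\varepsilon_1=2\beta-3$.

Let $l\ge2$, and use Lemma B.3 with $S'=S$ and $q=0$. By (8), at each $x$ at least half of the $j\in S$ satisfy $|\theta_j(x)|\le2B/\eta$. Hence $m\ge\mathsf F(-2B/\eta)/2$. It follows that $1/m$ is bounded and Lipschitz, and that $D_2(1/m)\lesssim D_2m+h^2\lesssim\Gamma_l$. By (9), the induction hypothesis and (7),
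$$\bar Q(u)\lesssim Q_{l-1}(u/m)\lesssim[u/m]_{l-1}^2\lesssim[u]_l^2.$$

**Step 3: the second bound, for $l\ge2$.** Put
$$\iota=\min\Big\{\frac18,\frac{\varepsilon_{l-1}}{4d+10}\Big\},\qquad\rho=h^\iota,\qquad q^2=\log(1/\rho).$$
Take a smooth nonnegative partition of unity $(\chi_i)$ on $\mathbb T$ with $O(\rho^{-d})$ elements. We choose $\chi_i$ supported within distance $\rho$ of a point $x_i$ of a grid of mesh comparable to $\rho$, with derivatives of order $r\le2$ bounded by $O(\rho^{-r})$.

By (8), the set
$$S_i=\{j\in S:|a_j^\top\bar H(x_i)|\le2B|\bar H(x_i)|\}$$
has at least $p/4$ elements. Let $m_i,\omega_i$ be the functions of Lemma B.3 for $S'=S_i$ and this $q$.

Let $x$ be in the support of $\chi_i$. By (8), the mean square of $a_j^\top(\bar H(x)-\bar H(x_i))$ over $j\in S_i$ is $O(\rho^2)$. So this quantity has absolute value at most one, except for a fraction $O(\rho^2)$ of the indices. For the non-exceptional indices $\theta_j(x)\ge c_1q$ when $n$ is large, with a constant $c_1>0$. Consequently, for some $\delta>0$,
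$$1-m_i(x)+\omega_i(x)\lesssim\rho+e^{-c_1^2q^2/2}\lesssim h^{2\delta}.$$

Put $R=\sum_i\chi_i(1-m_i)$. Only $O(1)$ terms are nonzero within distance $h$ of any point. The product identity preceding (7), together with (10), therefore gives
$$|R|\lesssim h^{2\delta},\qquad\mathrm{Lip}(R)\lesssim\rho^{-1},\qquad D_2R\lesssim h^\delta\Gamma_l+h^2\rho^{-2}.$$

Now decompose $u=\sum_im_i\chi_iu+Ru$. Since $\beta\le2$, interpolation gives $\|\chi_iu\|_*\lesssim\rho^{-2}\|u\|_*$. The triangle inequality for $\bar Q^{1/2}$, (9) and the induction hypothesis yield
$$\bar Q\Big(\sum_im_i\chi_iu\Big)\lesssim\rho^{-2d}\rho^{-1}\rho^{-4}h^{3+\varepsilon_{l-1}}\|u\|_*^2\le h^{3+\varepsilon_{l-1}/2}\|u\|_*^2.$$
For the remainder, Step 2, (6), (7) and (11) give
$$\bar Q(Ru)^{1/2}\lesssim[Ru]_l\lesssim\big(h^\beta+h^2\rho^{-2}+h^{3/2+\delta}\ell^L\big)\|u\|_*.$$
We have $\beta>3/2$, $h^2\rho^{-2}\le h^{7/4}$ and $h\le n^{-c}$. So each of the three terms is smaller than $h^{3/2}$ by a positive power of $h$. This proves the second bound for $\bar Q$.

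**Step 4: finite width.** We use a leverage argument, as for random features in [13]. For $j\in S$ put $y_j=(\bar K+\lambda)^{-1/2}H_j^l$. These vectors are independent, and $\sum_j\mathbb E[y_j\otimes y_j]\preceq I$. By Steps 1 and 2,
$$\|y_j\|_2^2=\frac{\bar Q(H_j^l)}\lambda\lesssim\frac{\Theta+\|g_j^\top\bar H\|_\circ^2}{\lambda p}.$$
Each $\|g_j^\top\bar H\|_\circ^2$ is a nonnegative Gaussian quadratic form with mean $\Theta$, so their maximum has mean $O(\Theta\log p)$. Therefore
$$\log(2p)\,\mathbb E\max_j\|y_j\|_2^2\lesssim\frac{h^{-d}\ell^{2L}\log^2p}{p}\lesssim\frac1\ell.$$
By Lemma D.1, $K_l+\lambda\succeq(\bar K+\lambda)/2$ with probability tending to one. Then $Q_l\le2\bar Q$, which completes the induction.

Finally, if all $a_j$ vanish, then $m=1/2$ in Step 2. Hence $Q_L\lesssim\dots\lesssim Q_1\lesssim Q_T$, and Lemma B.2 gives the last statement. ∎

## C Regularity of the DNN basis

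Bourdaud and Meyer [14] and Oswald [15] showed that taking the absolute value is bounded on $H^s$ for $s<3/2$. We include a proof because we need the dependence of the constant on $s$.

**Lemma C.1.** *For real $u$ and $1\le s<3/2$, we have $\|\sigma(u)\|_{H^s}\le C_d(3/2-s)^{-1}\|u\|_{H^s}$.*

*Proof.* Since $(1+|\xi|^2)^s\asymp\sum_i(1+\xi_i^2)^s$, it suffices to treat $d=1$ and integrate over coordinate lines.

Write $u=\sum_{j\ge0}u_j$, where $u_0$ contains the frequencies $|\xi|\le1$ and $u_j$ those with $2^{j-1}<|\xi|\le2^j$. Fix $J\ge1$, and put $y=2^{-J}$ and $v=\sum_{j\le J}u_j$. We first bound $\|\Delta_y^2\sigma(v)\|$. We may assume $v\not\equiv0$, so that $v$ has finitely many zeros $x_i$.

If $[x-y,x+y]$ contains no zero, then $|\Delta_y^2\sigma(v)(x)|\le y\int_{x-y}^{x+y}|v''|$. If it contains $x_i$, then
$$|\Delta_y^2\sigma(v)(x)|\le\int_{x-y}^{x+y}|v'|\le2y|v'(x_i)|+2y\int_{x-y}^{x+y}|v''|.$$
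Hence
$$\|\Delta_y^2\sigma(v)\|\lesssim y^2\|v''\|+y^{3/2}\Big(\sum_iv'(x_i)^2\Big)^{1/2}.$$

By Rolle's theorem, $v'$ vanishes at a point $x_i'$ between $x_i$ and the next zero on the circle. The arcs $[x_i,x_i']$ do not overlap. The inequality $(a-b)^2\le2\big|a|a|-b|b|\big|$ gives
$$\sum_i\big(u_j'(x_i)-u_j'(x_i')\big)^2\le4\int|u_j'u_j''|\le4\cdot2^{3j}\|u_j\|^2.$$
By Minkowski's inequality, $(\sum_iv'(x_i)^2)^{1/2}\le2\sum_{j\le J}2^{3j/2}\|u_j\|$. Together with $|\sigma(u)-\sigma(v)|\le|u-v|$, this gives
$$\|\Delta_y^2\sigma(u)\|\lesssim\sum_j\min\{1,2^{3(j-J)/2}\}\|u_j\|.$$

The left side dominates a constant times the norm of the $J$th frequency block $\sigma(u)_J$. So $2^{Js}\|\sigma(u)_J\|$ is bounded by the convolution of $(2^{js}\|u_j\|)_j$ with a sequence whose sum is $O((3/2-s)^{-1})$. Young's inequality, together with $\|\sigma(u)\|\le\|u\|$ for the block $J=0$, finishes the proof. ∎

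For vector valued functions put $\|H\|_{H^s}^2=\sum_j\|H_j\|_{H^s}^2$. Then $\|VH\|_{H^s}\le\|V\|\,\|H\|_{H^s}$. Iterating the lemma gives
$$\|\bar H^l\|_{H^s}\le C\Big(\frac{C}{3/2-s}\Big)^l\prod_{i\le l}(1+\|V^i\|),\tag{13}$$
with $C$ depending only on $d$.

The sum $\sum_{i>m}\mu_i$ is at most the total squared distance of the $\phi_j$ to any space of dimension at most $m$. Taking trigonometric polynomials gives $\sum_{i>m}\mu_i\lesssim m^{-2s/d}\|\Phi\|_{H^s}^2$. Therefore, for all $i,m\ge1$,
$$\mu_i\lesssim i^{-1-2s/d}\|\Phi\|_{H^s}^2,\qquad N_1\lesssim m+\lambda^{-1}m^{-2s/d}\|\Phi\|_{H^s}^2.\tag{14}$$

## D Concentration and coverage of the posterior distribution

We use Rudelson's inequality [16] in the following form.

**Lemma D.1.** *Let $y_1,\dots,y_m$ be independent random vectors in a separable Hilbert space, with $\sum_j\mathbb E[y_j\otimes y_j]\preceq I$. Put $\zeta=\log(2m)\,\mathbb E\max_j\|y_j\|^2$. Then*
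$$\mathbb E\Big\|\sum_j\big(y_j\otimes y_j-\mathbb E[y_j\otimes y_j]\big)\Big\|\lesssim\sqrt\zeta+\zeta.$$

*Proof.* For fixed vectors, which span at most $m$ dimensions, and independent random signs $\epsilon_j$, the inequality of [16] states that
$$\mathbb E\Big\|\sum_j\epsilon_jy_j\otimes y_j\Big\|\lesssim\sqrt{\log(2m)}\,\max_j\|y_j\|\,\Big\|\sum_jy_j\otimes y_j\Big\|^{1/2}.$$
By symmetrization and the Cauchy–Schwarz inequality, the expectation $x$ in the lemma satisfies $x\lesssim\sqrt{\zeta(1+x)}$. ∎

We now condition on the network. Let $\Sigma=\int_\Omega\Phi\Phi^\top$, and let $\hat\Sigma$ be its empirical version on $\mathbb D_{n,2}$. The posterior of $w$ is Gaussian, with mean $(\hat\Sigma+\lambda)^{-1}n^{-1}\sum_iY_i\Phi(X_i)$ and covariance $n^{-1}(\hat\Sigma+\lambda)^{-1}$.

Write $\hat f-f_0=b+W$, where $b$ is the conditional bias given the design. Given the design, $W$ is a centred Gaussian function with $\operatorname{Var}W(x)\le\mathrm{sd}(x)^2$. Put
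$$N(x)=\Phi(x)^\top(\Sigma+\lambda)^{-1}\Phi(x),$$
so that $\int_\Omega N=N_1\le k$. The next lemma follows the usual analysis of ridge regression [17].

**Lemma D.2.** *Suppose that $\tau\kappa\le n^t$ for a fixed $t\in[0,1/d)$. There is $c>0$ such that, with $e_n=n^{-c}N_1+\sqrt{N_1}$ and with probability tending to one,*
$$\tfrac12N(x)\le n\,\mathrm{sd}(x)^2\le2N(x)\ \text{ on }\Omega,\qquad nr_\alpha^2\le2N_1/\alpha,\qquad nr_\alpha^2=N_1+O(e_n).$$
*Moreover, $n\|W\|_2^2=N_2+O_P(e_n)$ and $\|b\|_2^2=O_P(Q(f_0))$.*

*Proof.* The number $N(x)$ is the supremum of $f_w(x)^2$ subject to $\|f_w\|_2^2+\lambda|w|^2\le1$. Such an $f_w$ is $O(\kappa\lambda^{-1/2})$-Lipschitz. Averaging over a cube in $\Omega$ of side $\rho\le1$ gives $|f_w(x)|\lesssim\kappa\lambda^{-1/2}\rho+\rho^{-d/2}$. Optimizing over $\rho$,
$$\sup_xN(x)\lesssim1+(n\tau^2\kappa^2)^{d/(d+2)}\lesssim n^{1-3c}$$
for some $c>0$.

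Apply Lemma D.1 to the vectors $n^{-1/2}(\Sigma+\lambda)^{-1/2}\Phi(X_i)$. With probability tending to one,
$$\big\|(\Sigma+\lambda)^{-1/2}(\hat\Sigma-\Sigma)(\Sigma+\lambda)^{-1/2}\big\|\le n^{-c}.$$
We work on this event. The bounds on $\mathrm{sd}$ follow at once, and Markov's inequality gives the first bound on $r_\alpha$.

The posterior law of $n\|f_w-\hat f\|_2^2$ and the conditional law of $n\|W\|_2^2$ are those of weighted sums of independent $\chi^2_1$ variables, with weights at most $2$. Their means are
$$\operatorname{tr}\big[\Sigma(\hat\Sigma+\lambda)^{-1}\big]=N_1+O(n^{-c}N_1),$$
$$\operatorname{tr}\big[\Sigma(\hat\Sigma+\lambda)^{-1}\hat\Sigma(\hat\Sigma+\lambda)^{-1}\big]=N_2+O(n^{-c}N_1).$$
Their variances are $O(N_1)$. Chebyshev's inequality gives the two expansions.

Let $w_*$ attain $Q(f_0)$ in (2), and put $g=f_0-f_{w_*}$. Then $\|g\|_2^2\le Q(f_0)$ and $\int_\Omega g\Phi=\lambda w_*$. Direct calculation gives
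$$b=-g+\Phi^\top(\hat\Sigma+\lambda)^{-1}\Xi,\qquad\Xi=\frac1n\sum_ig(X_i)\Phi(X_i)-\lambda w_*.$$
The vector $\Xi$ is a centred average, so
$$\mathbb E\big|(\Sigma+\lambda)^{-1/2}\Xi\big|^2\le n^{-1}\sup_xN(x)\,\|g\|_2^2\lesssim\|g\|_2^2.$$
Since $\|b\|_2\le\|g\|_2+2|(\Sigma+\lambda)^{-1/2}\Xi|$, the last claim follows. ∎

**Lemma D.3.** *Let Assumption 2.2 hold, with $n^{-1/d}\le h\le n^{-c}$ for some $c>0$ and $\tau\le n^t$ for some $t\in[0,1/d)$. With probability tending to one,*
$$h^{-d}\lesssim nr_\alpha^2\lesssim h^{-d}\ell^{2L},\qquad\sqrt n\,\big(r_\alpha-\|W\|_2\big)\gtrsim h^{-d/2}\ell^{-3L}.$$
*If in addition $nQ(f_0)=o_P(h^{-d}\ell^{-6L})$ uniformly over $\mathcal F$, then the credible sets are reliable over $\mathcal F$.*

*Proof.* Apply (13) and (14) with $s=3/2-1/\ell$ and $m=\lceil h^{-d}\rceil$. This gives
$$N_1\lesssim h^{-d}\ell^{2L},\qquad\mu_i\lesssim\ell^{2L}i^{-(d+3)/d}\quad\text{for }i\le n.$$

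For $\delta\ge h$, consider the orthonormal functions $v_\xi(x)=\exp(2\pi i\,\xi^\top x)$ on $\Omega$, with $\xi\in\{0,\dots,\lfloor\delta/h\rfloor\}^d$. Their number $m_\delta$ is at least $(\delta/h)^d$. We extend $Q$ to complex functions through real and imaginary parts. By (3) and a bounded extension from $H^1(\Omega)$ to $H^1(\mathbb T)$,
$$Q(u)\lesssim\delta^2\|u\|_2^2\qquad\text{on the span of the }v_\xi.\tag{15}$$

*The ball.* Take $\delta$ to be a small constant. Then (15) and the min–max principle give $\nu_i\ge1/2$ for $i\le m_\delta$, where $m_\delta\asymp h^{-d}$ and $m_\delta\le n$. In particular $N_1\gtrsim h^{-d}$. For $m_\delta/2\le i\le m_\delta$ we also have $\mu_i\lesssim\lambda\ell^{2L}$, and so $1-\nu_i\gtrsim\ell^{-2L}$. Therefore
$$N_1-N_2=\sum_i\nu_i(1-\nu_i)\gtrsim h^{-d}\ell^{-2L}.$$
The error $e_n$ in Lemma D.2 is smaller than this by a power of $n$. That lemma gives the bounds on $r_\alpha$, and also
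$$\sqrt n\,\big(r_\alpha-\|W\|_2\big)\gtrsim\frac{N_1-N_2}{\sqrt{N_1}}\gtrsim h^{-d/2}\ell^{-3L}.$$
Under the additional condition, $\sqrt n\|b\|_2$ is of smaller order in probability. Hence $\|\hat f-f_0\|_2\le\|W\|_2+\|b\|_2\le r_\alpha$ with probability tending to one.

*The intervals.* Take $\delta=\ell^{-1/d}$ and let $\mathcal S=K_L(K_L+\lambda)^{-1}$. This operator has kernel $\Phi(x)^\top(\Sigma+\lambda)^{-1}\Phi(x')$, whose squared $L^2$-norm in $x'$ is at most $N(x)$. By Bessel's inequality,
$$\sum_\xi|\mathcal Sv_\xi(x)|^2\le N(x).$$
On the other hand, $\sum_\xi|v_\xi(x)|^2=m_\delta$. So at any $x$ with $N(x)<m_\delta/4$, we have $\sum_\xi|v_\xi(x)-\mathcal Sv_\xi(x)|^2\ge m_\delta/4$.

By (15), $\|v_\xi-\mathcal Sv_\xi\|_2^2\le Q(v_\xi)\lesssim\delta^2$. The set of such $x$ therefore has measure $O(\delta^2)$. Outside it, Lemma D.2 gives $\mathrm{sd}(x)^2\ge h^{-d}/(8n\ell)$.

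Given the design, the interval at $x$ covers $f_0(x)$ with probability at least $1-\alpha-\min\{1,|b(x)|/\mathrm{sd}(x)\}$. This is because $\operatorname{Var}W(x)\le\mathrm{sd}(x)^2$ and the density of $|N(0,1)|$ is at most one. Finally,
$$\int_\Omega\min\Big\{1,\frac{|b|}{\mathrm{sd}}\Big\}\lesssim\delta^2+(n\ell h^d)^{1/2}\|b\|_2=o_P(1).$$
The integral is at most one, so its expectation tends to zero. This proves the bound on the average coverage. ∎
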